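# The Worst-Case Regret of Look-Ahead Stopping in a Sequential Search

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** When an optimal stopping rule is hard to describe, the usual substitute is a rule that looks a fixed number of steps ahead. We ask how much this substitution can cost in the search problem of Chew [2].

An object lies in box $i$ with probability $p_i>0$ $(i=1,\dots,R;\ R\ge2)$, and is out of reach with probability $q=1-\sum p_i>0$. Each inspection costs one unit. Inspections of the correct box $i$ miss independently with probability $\alpha_i\in(0,1)$. Giving up costs $c>1$, and $C$ denotes the total cost.

Let $\delta^*$ always inspect a box with the largest detection probability. Chew proved that $\delta^*$ maximizes the chance of success within every fixed number of inspections, and that $(\delta^*,s^*)$ is Bayes for a suitable stopping time $s^*$. The *$k$-stage look-ahead rule* $s_k$ stops as soon as no plan of at most $k$ further inspections has expected cost below $c$. Its worst-case regret is

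$$D(R,c,k)=\sup_{p,\alpha}\big\{E[C\mid(\delta^*,s_k)]-E[C\mid(\delta^*,s^*)]\big\}.$$

The rule $s_1$ is the rule $s_U$ of [2]. Theorem 4.2 there bounds its regret by $Rq/[2c_0(c_0-1)]$, where $c_0=1/\min_i(1-\alpha_i)$, provided that $c\ge c_0^2(R-1)+c_0$. Ross [6] treated unequal costs and rewards and discussed look-ahead approximations. Chew [3] later showed, also with unequal costs, that $s_R$ is exactly optimal under a restriction on the penalty. For the general theory of such rules see [4]. The familiar contraction estimate for stochastic shortest path problems (see [1]) gives a truncation error of order $c(1-1/c)^k$, which takes no account of $R$. Worst-case regret is studied in [5] for a different problem, in which the success probability is unknown.

These results leave open whether a short look-ahead remains accurate without a restriction relating $c$ to the $\alpha_i$. We show that it does not, and we find how long the look-ahead must be. Put

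$$\varphi(\kappa)=\exp(e^{-\kappa}-1-\kappa).$$

Our main result, proved in Sections 3 and 4, is that for $c\ge2R$ and all $k\ge1$,

$$e^{-(8+2k/c)R/c}\ \le\ \frac{D(R,c,k)}{(R-1)\,\varphi(k/c)}\ \le\ e^{23R/c}.\tag{1.1}$$

Thus $D\sim(R-1)\varphi(k/c)$ whenever $R(k+c)/c^2\to0$. In particular, fix $R$ and let $c\to\infty$. Every rule with $k=o(c)$, including the $R$-stage rule of [3], then has the same limiting worst-case regret $R-1$ as the one-stage rule. The worst-case regret tends to zero if and only if $k/c\to\infty$.

Two cases are solved exactly. Section 2 finds $D(R,c,1)$ for all $R$ and $c$; it equals $(R-1)(1-R/(2c))$ when $c\ge R$. Section 5 finds $D(R,c,k)$ for every $k$ when $c$ is an integer and $R\ge k+c$. For arbitrary fixed $R$ and $c$ we also obtain $D^{1/k}\to1-1/c$ as $k\to\infty$. We do not determine the exact order in this last limit, nor the sharp constant when $k>1$ and $R$ is comparable with $c$ but below $k+c$.

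**2. The gain from continued search.** Let $a_1\ge a_2\ge\cdots$ be the numbers $p_i(1-\alpha_i)\alpha_i^j$ $(j\ge0)$ in decreasing order. Then $a_n$ is the probability that $\delta^*$ succeeds at stage $n$. Put

$$G_n=1-a_1-\dots-a_n,\qquad r_n=G_{n-1}/a_n.$$

The gain from searching up to $s$ times, as against stopping at once, is

$$\Gamma_s=c-\sum_{n=0}^{s-1}G_n-cG_s=\sum_{n=1}^s a_n(c-r_n)=\sum_{n=1}^s(c+s-n)a_n-s.\tag{2.1}$$

We take $s^*$ to be the least maximizer of $\Gamma_s$. Let $S_k$ be the set of problems $(p,\alpha)$ with $\Gamma_1,\dots,\Gamma_k\le0$.

After $n$ failures, the posterior problem has gains $(\Gamma_{n+s}-\Gamma_n)/G_n$. Hence $s_k\le s^*$, and the regret of $s_k$ is $G_{s_k}$ times the largest gain of a problem in $S_k$. Since $s_k=0$ on $S_k$,

$$D(R,c,k)=\sup\{\Gamma_s:\ s\ge0,\ (p,\alpha)\in S_k\}.\tag{2.2}$$

For the same reason, the supremum of the ratio of the risk of $s_k$ to the Bayes risk is $c/(c-D)$.

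The supremum (2.2) is unchanged if we allow $q$ and some $p_i$ or $\alpha_i$ to vanish. Indeed, multiplying $p$ by $1-\eta$ replaces $\Gamma_s$ by $(1-\eta)\Gamma_s-\eta s$, which makes the $k$ constraints strict. Each $\Gamma_s$ is continuous in $(p,\alpha)$, so the vanishing parameters may then be raised slightly. We use these limiting problems in examples only, and call a box *perfect* if $\alpha_i=0$. It also follows that $D$ is nondecreasing in $R$.

Let $\pi_i(n)$ be the first unused term $p_i(1-\alpha_i)\alpha_i^j$ of box $i$ just before stage $n$. Put $w_i(n)=\pi_i(n)/a_n\le1$.

LEMMA 2.1. *If $l\le n$, then*

$$r_n-r_l\ \ge\ q(1/a_n-1/a_l)+1-\sum_i w_i(l)\ \ge\ -(R-1).$$

PROOF. We have $r_n=q/a_n+\sum_i w_i(n)/(1-\alpha_i)$. If box $i$ is inspected at one of the stages $l,\dots,n-1$, then $w_i(n)\ge\alpha_i$. Otherwise $w_i(n)\ge w_i(l)$. In either case

$$[w_i(n)-w_i(l)]/(1-\alpha_i)\ge-w_i(l).$$

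For the box inspected at stage $n$ we have $w_i(n)=1$, and the left side is at least $1-w_i(l)$. Summing over $i$ proves the lemma. ∎

The case $l=1$ settles a point left at the end of Section 3 of [2]. Suppose that box $i$ is inspected first and that $c\,\pi_i(1)+\sum_{j\ne i}\pi_j(1)\le1$. Then every $r_n\ge c$, so stopping at once is optimal. Thus Chew's region $S_L$ lies in the Bayes stopping region for every $c$, even with $c_0$ replaced by $1$ in its definition.

THEOREM 2.1. *For all $R$, $c$ and $k$,*

$$D(R,c,k)\le\min\{R-1,\,c-1\}\,(1-1/c)^k.\tag{2.3}$$

*Moreover,*

$$D(R,c,1)=\begin{cases}(R-1)\big(1-\frac{R}{2c}\big),&c\ge R,\\[2pt] c-\sum_{n\ge0}(1-n/c)^+,&c<R.\end{cases}$$

PROOF. Take a problem in $S_k$, and put

$$W_s=1-c^{-1}\sum_{n<s}G_n=G_s+\Gamma_s/c.$$

For $s\le k$ we have $W_s\le G_s$, so $W_{s+1}=W_s-G_s/c\le(1-1/c)W_s$. Therefore

$$W_s\le(1-1/c)^s,\qquad 0\le s\le k.\tag{2.4}$$

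Let $m=\min\{R-1,c-1\}$. Since $r_1\ge c$ and $r_n\ge1$, Lemma 2.1 gives $c-r_n\le m$. For $s>k$, then,

$$\Gamma_s\le\Gamma_k+mG_k=cW_k-(c-m)G_k\le mW_k.\tag{2.5}$$

This proves (2.3).

Now let $k=1$. Since $r_{n+1}\ge G_n/a_n=r_n-1$, we have

$$r_n\ge r_n^\circ:=\max\{c-n+1,\ c-R+1,\ 1\}.$$

Hence $G_n\ge G_n^\circ:=\prod_{j\le n}(1-1/r_j^\circ)$.

The sequence $G_n^\circ$ itself arises from a limiting problem in $S_1$. Take $\min\{R-1,\lfloor c\rfloor\}$ perfect boxes of probability $1/c$ each, and put the remaining probability in one box with $1-\alpha=1/\max\{c-R+1,1\}$. By (2.1), this problem maximizes every $\Gamma_s$ over $S_1$. Since $r_n^\circ\le c$, its gains increase to $c-\sum_{n\ge0}G_n^\circ$, which is the stated value. ∎

**3. A lower bound for the regret.** Our examples have one box with a large overlook probability, which alone would be just worth searching, and $R-1$ perfect boxes of small probability. The search runs at a loss until the perfect boxes come up for inspection, and it does not recover that loss within $k$ stages.

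In this section and the next, $m=R-1$, $\kappa=k/c$ and $\varepsilon=R/c$.

THEOREM 3.1. (i) *If $c\ge2R$, then*

$$D(R,c,k)\ge(R-1)\varphi(\kappa)\,e^{-(8+2\kappa)\varepsilon}.$$

(ii) *For every $c>1$,*

$$D(R,c,k)\ge\frac{x_0}{2k}(1-1/c)^{k+1},\qquad x_0=\min\Big\{\frac1{c+1},\frac{c-1}2\Big\}.$$

Both parts come from one family of problems. Given $0<x<c-1$, put $\mu=c-x$ and $\alpha=1-1/\mu$. For $b>0$, let $j=j(b)$ be the number of integers $n\ge0$ with $\alpha^n>b$, and set

$$\Phi(b)=x\mu+m\,[\,b(c-j-R/2)-\mu\alpha^j\,].$$

The function $\Phi$ is continuous, since at $b=\alpha^j$ the formula is unchanged when $j$ is replaced by $j+1$.

LEMMA 3.1. *If $mb\ge x$ and $\Phi(b)=x\mu\alpha^k$, then $D(R,c,k)\ge x\mu\alpha^k/(\mu+mb)$.*

PROOF. Give weight $\mu$ to a box with overlook probability $\alpha$, and weight $b$ to each of $m$ perfect boxes. Take $q=0$. We compute gains with these weights and divide by $\mu+mb$ at the end.

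The sequence $a_n$ consists of $1,\alpha,\dots,\alpha^{j-1}$, then $m$ copies of $b$, then $\alpha^j,\alpha^{j+1},\dots$. In these three phases the increments of $\Gamma$ are

$$\begin{aligned}&x\alpha^n-mb&&(0\le n<j),\\ &cb-\mu\alpha^j-(m-l+1)b&&(1\le l\le m),\\ &x\alpha^n&&(n\ge j).\end{aligned}$$

Their total is $\Phi(b)$.

The increments of the first phase are nonpositive, so $\Gamma_s\le0$ for $s\le j$. For $s\ge j+m$,

$$\Gamma_s=\Phi(b)-x\mu\alpha^{s-m}=x\mu(\alpha^k-\alpha^{s-m}),$$

which is nonpositive when $s\le k+m$. If $j<k$, this applies in particular to $s=j+m$. The increments of the second phase increase, so $\Gamma$ is convex on $[j,j+m]$ and is nonpositive there too.

In all cases, therefore, the problem lies in $S_k$. Since $\Gamma_s\to x\mu\alpha^k$, the lemma follows from (2.2). ∎

PROOF OF THEOREM. (i) Put

$$\nu=c-m,\qquad\beta=1-1/\nu,\qquad J=\lceil c-\nu\beta^k\rceil,\qquad x=m\beta^J.$$

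Then $J\ge m\ge x$, $\mu\ge\nu$ and $\alpha\ge\beta$. At $b=\alpha^J$ we have $mb\ge x$ and

$$\Phi(b)=x\mu-mb(J+R/2-x)\le x\mu-x(J-x)=x(c-J)\le x\mu\alpha^k.$$

At $b=\mu/\nu\ge1$ we have $j=0$ and $\Phi(b)\ge x\mu$, because $c-R/2\ge\nu$. Some $b$ between these two values therefore satisfies the hypotheses of Lemma 3.1. For this $b$ we have $\mu+mb\le\mu c/\nu$, so

$$D\ge x\alpha^k\nu/c\ge m\beta^{J+k}(1-\varepsilon).\tag{3.1}$$

Since $\varepsilon\le\frac12$, we have $\log\beta\ge-1/(c-R)\ge-(1+2\varepsilon)/c$. Hence

$$\beta^k\ge e^{-\kappa-2\kappa\varepsilon}\ge e^{-\kappa}-\varepsilon.$$

It follows that $J\le c-c\beta^k+m+1\le c(1-e^{-\kappa}+2\varepsilon)$, and so $\beta^J\ge\exp(e^{-\kappa}-1-6\varepsilon)$. Inserting these estimates and $1-\varepsilon\ge e^{-2\varepsilon}$ in (3.1) proves (i).

(ii) We may take $R=2$. Put $x=x_0/k$ and

$$b=\mu[1-x(1-\alpha^k)]/(c-1).$$

Then $b\ge(c-x)(1-x)/(c-1)\ge1$, so $j=0$ and $\Phi(b)=x\mu\alpha^k$. Also $\mu+b\le\mu c/(c-1)$, and

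$$\alpha^k\ge(1-1/c)^k\Big(1-\frac{x}{c-1}\Big)^k\ge\tfrac12(1-1/c)^k.$$

Lemma 3.1 now gives (ii). ∎

Part (ii) and (2.3) together show that $D^{1/k}\to1-1/c$.

**4. Sharpness of the lower bound.** We now show that no choice of overlook probabilities gives an appreciably larger regret than $(R-1)\varphi(\kappa)$ when $R/c$ is small.

THEOREM 4.1. *If $c\ge2R$, then $D(R,c,k)\le(R-1)\varphi(\kappa)\,e^{23\varepsilon}$ for all $k\ge1$.*

The proof measures the progress of the search by the level $z=a_n/a_1$ instead of the stage $n$. An exact identity then writes the gain as a linear function of the undetected masses, plus a small quadratic term. This allows the boxes to be treated one at a time.

For $0<t\le y\le1$ define the linear functional

$$\Lambda_{y,t}(h)=(y-t)\Big[y\,h(1)+\int_y^1h(z)\,dz\Big]-\int_t^y h(z)\,dz.$$

Its coefficients will serve as multipliers for the constraints $\Gamma_1\le0$ and $\Gamma_k\le0$. It vanishes on constants. Put $\lambda(y)=y+\log(1/y)$. Since $\lambda(y)\le1/y$ and $\log(y/t)\ge(y-t)/y$,

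$$\Lambda_{y,t}(1/z)=(y-t)\lambda(y)-\log(y/t)\le0.\tag{4.1}$$

The following lemma bounds the contribution of a single box.

LEMMA 4.1. *Let $0<b\le1$ and $0<\alpha<1$. Let $z\,h(z)$ be the sum of those terms $b\alpha^j$ $(j\ge0)$ which do not exceed $z$. Then*

$$\Lambda_{y,t}(h)\le ye^{y-1}\qquad\text{and}\qquad\Lambda_{y,t}(h)\le\tfrac12y(y-t)+y(1-\alpha).$$

PROOF. Put $\gamma=1/(1-\alpha)$, $L=\log(1/\alpha)$ and $\sigma=\gamma\alpha L$. The inequalities $2(1-\alpha)/(1+\alpha)\le L<(1-\alpha)/\alpha$ give

$$0<\gamma(1-\sigma)\le1/(1+\alpha).\tag{4.2}$$

Let $V(z)=z^{-1}\int_0^zh$. If the largest term not exceeding $z$ is $ze^{-\eta}$, summing the geometric series gives

$$h(z)=\gamma e^{-\eta},\qquad V(z)=e^{-\eta}\sum_{j\ge0}\alpha^j(\eta+jL)=\gamma e^{-\eta}(\eta+\sigma).$$

For $0\le v\le1$ and every $z$, therefore,

$$v\,h(z)+V(z)\le\gamma B(v),\qquad B(v):=\max_{\eta\ge0}e^{-\eta}(\eta+\sigma+v).\tag{4.3}$$

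(i) Suppose $y\le b$. At $z=y$ we then have $0\le\eta<L$. The function $e^{-\eta}(\eta+\sigma)$ first increases and then decreases, and it equals $\sigma$ at both $0$ and $L$. Hence $V(y)\ge\gamma\sigma$. With (4.3), this gives

$$\begin{aligned}\Lambda_{y,t}(h)&=(y-t)[y\,h(1)+V(1)]-y(1+y-t)V(y)+tV(t)\\&\le(y-t)F(y)+tF(0),\end{aligned}\tag{4.4}$$

where $F(v)=\gamma[B(v)-(1+v)\sigma]$. The maximum in (4.3) occurs at $\eta=d:=(1-\sigma-v)^+$. Thus

$$F(v)=\gamma[v(1-\sigma)+\chi(d)],\qquad\chi(d)=e^{-d}-1+d.$$

If $d=0$, then $F(v)\le v\le e^{v-1}$ by (4.2). If $d>0$, then $1-\sigma=v+d$, and (4.2) gives $F(v)\le v+\chi(d)/(v+d)$. This bound increases with $d$, because $\chi(d)/d$ and $d/(v+d)$ are both nondecreasing. Its value at $d=1-v$ is $e^{v-1}$. So $F(v)\le e^{v-1}$ in either case.

Also $\chi(d)\le d^2/2\le(1-\alpha)^2/2$, so by (4.2),

$$F(v)\le\frac v{1+\alpha}+\frac{1-\alpha}2\le\frac v2+(1-\alpha).$$

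Inserting these two bounds for $F$ in (4.4) proves the two assertions.

(ii) Suppose $b<y$. On $[b,1]$ we have $h(z)=\gamma b/z$. If $b\le t$, then $\Lambda_{y,t}(h)\le0$ by (4.1). If $t<b$, we use (4.1) with $b$ in place of $t$, and the fact that $\lambda$ decreases on $(0,1]$:

$$\begin{aligned}\Lambda_{y,t}(h)&=\gamma b[(y-t)\lambda(y)-\log(y/b)]-\int_t^bh\\&\le\gamma b(b-t)\lambda(b)-\int_t^bh=\Lambda_{b,t}(h).\end{aligned}$$

Case (i) applies to the right side, and both asserted bounds increase with $y$. This completes the proof. ∎

PROOF OF THEOREM. Take a problem in $S_k$ and write $T=s^*$. We may assume $\Gamma_T>0$. Then $T>k$ and $r_T<c\le r_1$. Applying Lemma 2.1 to the pairs $(1,n)$ and $(n,T)$ gives

$$|r_n-c|\le R-1,\qquad 1\le n\le T.\tag{4.5}$$

Put $z_n=a_n/a_1$, $y=z_k$, $t=z_T$ and $c'=c-\frac12$. Let $h_i$ be the function of Lemma 4.1 with $b=\pi_i(1)/a_1$ and $\alpha=\alpha_i$. Define

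$$\rho(z)=c'-\frac q{a_1z}-\sum_ih_i(z).\tag{4.6}$$

Then $\rho(1)=c'-r_1\le-\frac12$.

On $(z_{n+1},z_n)$ we have $\rho(z)=c'-G_n/(a_1z)$. With $u_n=c'-r_n$, this function increases from $u_{n+1}$ to $u_n+1$. By (4.5), $|u_n|$ and $|u_n+1|$ are at most $R$ for $n\le T$, and $|\rho|\le R$ on $[t,1]$.

On each interval $(z_{n+1},z_n)$ we have $(z\rho^2/2)'=c'\rho-\rho^2/2$. Hence

$$\tfrac12z_n(u_n+1)^2-\tfrac12z_{n+1}u_{n+1}^2=\int_{z_{n+1}}^{z_n}\big(c'\rho-\tfrac12\rho^2\big).$$

This also holds when $z_{n+1}=z_n$, since then $u_{n+1}=u_n+1$. Now $c-r_n=\frac12[(u_n+1)^2-u_n^2]$, so (2.1) becomes

$$\frac{\Gamma_s}{a_1}=c'\int_{z_s}^1\rho-\frac12\int_{z_s}^1\rho^2+\frac12z_s(u_s+1)^2-\frac12u_1^2.\tag{4.7}$$

We have $\Gamma_k\le0$ and $c'\Gamma_T\le(\Gamma_T-\Gamma_k)/a_1$. Applying (4.7) to these two inequalities gives

$$\int_y^1\rho\le\frac{R^2}{c'},\qquad\Gamma_T\le\int_t^y\rho+\frac{yR^2}{2c'}.\tag{4.8}$$

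We claim that

$$\Gamma_T\le(R-1)ye^{y-1}+3yR^2/c.\tag{4.9}$$

Note that $c'\ge7c/8$, and consider two cases.

(i) $q\le\frac12$. Some box has $p_i\ge1/(2R)$. Since $p_i(1-\alpha_i)\le a_1\le1/c$, it has $1-\alpha_i\le2\varepsilon$. Apply the second bound of Lemma 4.1 to this box and the first bound to the others. By (4.1) and (4.6),

$$-\Lambda_{y,t}(\rho)\le(R-1)ye^{y-1}+\tfrac12y(y-t)+2y\varepsilon.$$

On the other hand, (4.8) and $\rho(1)\le-\frac12$ give

$$\begin{aligned}\int_t^y\rho&=-\Lambda_{y,t}(\rho)+(y-t)\Big[y\rho(1)+\int_y^1\rho\Big]\\&\le-\Lambda_{y,t}(\rho)-\tfrac12y(y-t)+yR^2/c'.\end{aligned}$$

Thus $\Gamma_T\le(R-1)ye^{y-1}+2y\varepsilon+3yR^2/(2c')$, which implies (4.9).

(ii) $q>\frac12$. Since $r_T<r_1$, Lemma 2.1 gives $(q/a_1)(1-t)/t\le R-1$. Hence $y-t\le1-t\le2\varepsilon y$, and $\int_t^y\rho\le2yR^2/c$. Now (4.9) follows from (4.8).

It remains to estimate $y$. Since $\Gamma_T>0$, (2.4) and (2.5) give $G_k\le e^{-\kappa}/(1-\varepsilon)$. By Lemma 2.1, $r_k-1\ge r_1-R\ge(1-\varepsilon)r_1$. Therefore

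$$y=\frac{r_1G_k}{r_k-1}\le\frac{e^{-\kappa}}{(1-\varepsilon)^2}\le e^{-\kappa+3\varepsilon}.$$

For $y\le1$, the derivative of $\log(ye^{y-1})$ with respect to $\log y$ lies in $(1,2]$. Hence $ye^{y-1}\le\varphi(\kappa)e^{6\varepsilon}$. Finally,

$$3yR^2/c\le6\varepsilon(R-1)y\le17\varepsilon(R-1)ye^{y-1}.$$

So (4.9) gives $\Gamma_T\le(R-1)\varphi(\kappa)e^{23\varepsilon}$. This proves the theorem, and with it (1.1). ∎

**5. The regret with many boxes.** When there are enough boxes, the worst case uses perfect boxes only, and it can be found exactly. Let $e_k=1$ for even $k$ and $e_k=0$ for odd $k$.

THEOREM 5.1. *If $c\ge2$ is an integer and $R\ge k+c$, then*

$$D(R,c,k)=\begin{cases}\dfrac{2c-k-1}4-\dfrac{e_k}{4(2c+k-1)},&k<c,\\[10pt]\dfrac c4\Big(1-\dfrac1c\Big)^{k-c+1},&k\ge c.\end{cases}$$

*For smaller $R$ the right side is an upper bound.*

PROOF. If $k<c$, let $l=k$. Otherwise let $l$ be whichever of $c-1$ and $c$ is odd. Put $A=(1-1/c)^{k-l}$ and $r=c+(l-1)/2$.

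(i) *The example.* Take $k-l$ perfect boxes with probabilities $c^{-1}(1-1/c)^n$, $0\le n<k-l$. Divide the remaining probability $A$ among $\lfloor r\rfloor$ perfect boxes of probability $A/r$ and, if $l$ is even, one of probability $A/(2r)$. This uses at most $k+c$ boxes, listed in decreasing order of probability.

By (2.1), $\Gamma_s=0$ for $s\le k-l$, and

$$\Gamma_{k-l+n}=An(n-l)/(2r),\qquad0\le n\le\lfloor r\rfloor.$$

Since $l\le\lfloor r\rfloor$, the problem lies in $S_k$. When $l$ is even, the last box adds $(c-1)A/(2r)$ to the gain. Searching all the boxes therefore gains

$$A\Big[\frac{2c-l-1}4-\frac{e_l}{8r}\Big],$$

which is the stated value.

(ii) *The bound.* Take a problem in $S_k$, with any number of boxes, and suppose $\Gamma_T>0$. Then $T>k$. Put $G=G_k$, $g=a_k$ and $\ell_n=(G-ng)^+$. Since the $a_n$ decrease,

$$G_n\ge G+(k-n)g\quad\text{for all }n\ge0.\tag{5.1}$$

Hence $\Gamma_T\le cW_k-\psi(T-k)$, where $\psi(j)=\sum_{n=0}^{j-1}\ell_n+c\ell_j$.

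The increment $\psi(j+1)-\psi(j)=\ell_j-c\min\{g,\ell_j\}$ is positive while $\ell_j>cg$ and nonpositive afterwards. So $\psi(j)\ge\min\{\psi(0),\psi(\infty)\}$. But $\psi(T-k)<cW_k\le cG=\psi(0)$, and therefore

$$\Gamma_T\le cW_k-\sum_{n\ge0}\ell_n.\tag{5.2}$$

By (2.4) and (5.1), we have the two bounds

$$cW_k\le cG,\qquad cW_k=cW_{k-l}-\sum_{n=k-l}^{k-1}G_n\le cA-lG-\tfrac12l(l+1)g.\tag{5.3}$$

For $\xi\ge0$ with integer part $\tau$, put $\omega(\xi)=\frac12\tau(\tau-1)+(\xi-\tau)\tau$. Keeping the first $\tau$ terms of $\sum\ell_n$, and the fraction $\xi-\tau$ of the next, shows that $\sum\ell_n\ge\xi G-\omega(\xi)g$.

Combine the bounds (5.3) with weights $1-\theta$ and $\theta$, and take $\xi=c-\theta(c+l)$. Then $G$ cancels from (5.2), leaving

$$\Gamma_T\le\theta cA+g\,\big[\omega(\xi)-\tfrac12\theta l(l+1)\big].\tag{5.4}$$

Suppose first that $k\ge c$. If $c$ is even, take $\theta=\frac14$, so that $\xi=c/2+\frac14$. If $c$ is odd, take $\theta=(c-1)/(4c)$, so that $\xi=(c+1)/2$. In both cases the bracket in (5.4) vanishes, and $\theta cA=(c/4)(1-1/c)^{k-c+1}$.

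Now suppose that $k<c$, so that $l=k$ and $A=1$. Take $\theta=k/(2c+2k)\le\frac14$. Then $\xi=c-k/2$, and

$$\omega(\xi)=[(2c-k-1)^2-e_k]/8\ge k(k+2)/8.$$

The bracket in (5.4) is therefore nonnegative. By the last form of (2.1), $0\ge\Gamma_k\ge k(rg-1)$, so $g\le1/r=2/(2c+k-1)$. Substituting this value in (5.4) gives

$$\Gamma_T\le\frac{2k(2c-k-1)+(2c-k-1)^2-e_k}{4(2c+k-1)},$$

which is the stated value. ∎

We close with the size of these losses. Let $c\to\infty$ through the integers, with $k/c\to\kappa$ and $R\ge k+c$. Then $D/c$ tends to $(2-\kappa)/4$ for $\kappa\le1$ and to $e^{1-\kappa}/4$ for $\kappa\ge1$. The worst ratio to the Bayes risk thus tends to $2$ when $k=o(c)$, and to $4/3$ when $k=c$.

For fixed $R$, the values of $\varphi$ at $\kappa=\frac12,1,2$ are about $0.409$, $0.196$ and $0.057$. So for large $c$, looking $c$ stages ahead still leaves about a fifth of the worst-case regret of the one-stage rule.
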